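# Limits of Stochastic-Geometry Unbiasing in Static UAV-assisted Hierarchical Federated Learning: Exact Error Floor and Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hierarchical federated learning (HFL) over unmanned aerial vehicles (UAVs) favors devices with good links. Zhagypar et al. correct this by dividing each update by a success probability obtained from stochastic geometry. That probability averages over deployments, whereas a static network trains on only one. This paper determines how much bias remains and how far better weights can reduce it.

We consider a large static Poisson network with Rayleigh fading, one path-loss exponent $\alpha>2$, and an exactly compensated backhaul. A weight may be any fixed function of the geometry within distance $\rho$ of the link. For smooth tasks with gradient divergence $\sigma^2$, the smallest worst-case error floor is exactly $\sigma^2(1/\mathbb E[e^{-V}]-1)>0$ for an explicit random variable $V$, and it decays as $\rho^{2-2\alpha}$. Inverse-probability weights give $\sigma^2(\mathbb E[e^{V}]-1)$. This is infinite from a critical SINR threshold onward, although the floor without edge weights stays finite. The hard tasks do not depend on the node positions.

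If gradients must also be bounded independently of the network size, every such rule still has a positive floor. On a family of such tasks with $r$ devices per parameter, the optimal weights have floor $\Theta(1/r)$. Above the critical threshold, inverse-probability weights have floor $\Theta(r^{-2+2/\kappa})$ for an explicit $\kappa\in(1,2)$.

**Index Terms**—Hierarchical federated learning, stochastic geometry, meta distribution, lower bounds, UAVs.

## I. Introduction

Edge networks are increasingly expected to train models on data that stay on user devices. In HFL, nearby servers combine the device updates before a base station (BS) forms the global model. UAVs are convenient intermediate servers, but their links lose packets. Devices that are heard more often then pull the model toward their own data.

Zhagypar et al. [1] divide each received update by the probability that a link of that length succeeds. The method needs no link measurements, since stochastic geometry supplies the probability by averaging over interferer positions and line-of-sight (LoS) states. It is unbiased if these are redrawn for every transmission.

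In a static network they are drawn once. Two devices at the same distance from their UAVs receive the same weight, even if one of them suffers stronger interference throughout training. One might expect these errors to cancel across many devices, or to vanish under a better formula. We show that, in the worst case, neither happens, and we compute the best that geometric weights can do.

### A. Related Work

Weighting by stochastic-geometry probabilities was introduced in [2] and carried to aerial networks in [3] and [1]. These works give no lower bound for the reweighted algorithm. The analysis in [4] covers static deployments, but its devices share one data distribution, so unequal weights cause no bias.

Wang et al. [5] showed that mismatched weights optimize a surrogate objective. They bounded the error by a chi-square divergence and gave a two-client lower-bound example. Our Theorem 3(a) is a version of their upper bound. Its converse here is exact and uses one task for all weights. The bias–variance trade-off under known path losses is studied in [6]. For independent client biases, [7] obtains a harmonic-mean law with an error that decays in the number of clients. Our optimization of the weights is the same classical inverse-variance argument, but our floor does not decay. Weights estimated from participation histories [8] lie outside the class that we bound.

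The law of the success probability given the deployment is the meta distribution [9], whose moment method we use. The local-delay phase transition of [10] is caused by unusually bad links. Ours is caused by long links that are unusually good. Our hard task borrows from adaptive data analysis [11] the idea that feedback can defeat averaging.

### B. Contributions and Organization

- For any finite network with independent slots, we construct one task that attains the worst-case floor, to any given accuracy, for all deployments and all fixed weights at once.
- In the Poisson–Rayleigh model, we find the optimal geometric weights and their exact floor. We know of no earlier lower bound over this class.
- In the same model, we show that the effective weights of [1] have a Pareto tail. This yields a critical SINR threshold that does not depend on altitude, noise, or $\rho$. The transition persists for distance-based weights under Nakagami fading with integer parameter.

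Sections II and III describe the model and the weights. Section IV derives the statistics of the success probability, and Section V the error floors. Section VI gives numerical values, and Section VII concludes.

## II. System Model

### A. Network Model

There are $N$ learning devices with data weights $p_k>0$ summing to one. UAV $u$ serves a cluster $S_u$ of total weight $\bar p_u$. The deployment $\Phi$ comprises the positions, the LoS states and the association, and it is fixed during training.

A global round has $\gamma$ edge slots and one backhaul slot. In an edge slot, $I_k$ indicates that the downlink and uplink signal-to-interference-plus-noise ratios (SINRs) of device $k$ both exceed $\theta>0$. The indicator $I_u^{\rm b}$ records backhaul success. Given $\Phi$, different slots are independent, and
$$q_k=\mathbb E[I_k\mid\Phi],\qquad Q_u=\mathbb E[I_u^{\rm b}\mid\Phi].$$
Indicators in the same slot may be dependent. Theorem 3 needs nothing more.

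### B. Channel Model

For closed forms we use a large-network counterpart of the model in [1], which we call the *Poisson model*. UAVs at altitude $h\ge0$ and ground devices form independent planar Poisson processes of densities $\lambda_u$ and $n\lambda_u$. The learners are the devices within distance $R$ of the BS. They are labeled in uniformly random order and have $p_k=1/N$.

All edge links have path-loss exponent $\alpha>2$ and independent Rayleigh fading, redrawn in each slot. In each slot, every UAV picks one of $M_b$ downlink resource blocks and every device picks one of $M_u$ uplink blocks, independently and uniformly. The transmit powers are $P_u$ and $P_d$, and the noise power is $n_0^2$.

We assume that each $Q_u$ is positive and known to the BS, which compensates it exactly. The floor therefore comes from the edge tier alone.

### C. Association Policy and SINR

Each device joins its nearest UAV, at 3-D distance $l$. Put
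$$t=\pi\lambda_ul^2,\qquad t_h=\pi\lambda_uh^2,\qquad g(x)=\frac{\theta}{\theta+x^{\alpha/2}}.$$
For the typical device, $t-t_h$ is exponential with mean one. Averaging over fading and resource blocks gives
$$q=e^{-\theta n_0^2l^\alpha(1/P_u+1/P_d)}\prod_i\Big(1-\frac{g(d_i^2/l^2)}{M_b}\Big)\prod_j\Big(1-\frac{g(\hat d_j^2/l^2)}{M_u}\Big).\tag{1}$$
Here $d_i$ are the distances from the other UAVs to the device, and $\hat d_j$ are those from the other devices to the serving UAV.

## III. UAV-assisted HFL with Geometric Weights

The objective is $f=\sum_kp_kF_k$. We study the algorithm of [1] with arbitrary fixed weights $c_k,C_u\ge0$. Each round starts with $v_u=\bar w$. In each edge slot, device $k\in S_u$ takes $E$ gradient steps of size $\eta$ from $v_u$ to reach $w_k$, and its UAV sets
$$v_u\leftarrow v_u+\sum_{k\in S_u}\frac{p_k}{\bar p_u}c_kI_k(w_k-v_u).\tag{2}$$
After $G=\gamma E$ local steps, the BS sets
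$$\bar w\leftarrow\bar w+\sum_u\bar p_uC_uI_u^{\rm b}(v_u-\bar w).\tag{3}$$
The *effective weight* of device $k\in S_u$ and the total mismatch are
$$\tilde p_k=\frac{p_kc_kq_kC_uQ_u}{\omega},\qquad\chi^2=\sum_k\frac{(\tilde p_k-p_k)^2}{p_k},$$
where $\omega$, assumed positive, normalizes $\tilde p$ to sum to one. In the Poisson model, $C_u=1/Q_u$.

**Definition 1.** Fix $\rho\ge h$. The side information $\mathcal I$ of a device consists of the positions, relative to it, of its serving UAV, the UAVs within 3-D distance $\rho$ of the device, and the devices within 3-D distance $\rho$ of the serving UAV. A *geometric rule* is a measurable function $c(\mathcal I)\ge0$, the same for all devices and all $R$, with $0<\mathbb E[cq]<\infty$.

For $\rho=h$, only the serving link is known. Write $\mu_b=\mathbb E[q^b\mid\mathcal I]$. We compare the unweighted rule $c\equiv1$ with
$$c^{\rm SG}=\frac1{\mu_1}\qquad\text{and}\qquad c^\star=\frac{\mu_1}{\mu_2}.$$
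For $\rho=h$, $c^{\rm SG}$ is the rule of [1], with the probability in its Definition 1 evaluated exactly. We propose $c^\star$.

## IV. Success Probabilities Derivation

The ratio $Y=q/\mu_1$ is the factor by which $c^{\rm SG}$ misweights a device. It has mean one. Put $t_\rho=\pi\lambda_u\rho^2$ and $\phi_b(z)=(1-z)^b-1+bz$, and define
$$\psi(b)=\int_1^\infty\phi_b\Big(\frac{g(x)}{M_b}\Big)dx+n\int_0^\infty\phi_b\Big(\frac{g(x)}{M_u}\Big)dx,$$
$$D=\psi(2)=\frac1{M_b^2}\int_1^\infty g^2+\frac n{M_u^2}\int_0^\infty g^2.\tag{4}$$

**Theorem 1 (Second moment).** In the Poisson model, $\mu_2/\mu_1^2=e^{V}$, where
$$V=\frac t{M_b^2}\int_{\max(1,\,t_\rho/t)}^\infty g^2+\frac{nt}{M_u^2}\int_{t_\rho/t}^\infty g^2.\tag{5}$$
Moreover, $0<V\le Dt$, and $V\ge Dt-nt_\rho$ when $t\ge t_\rho$.

*Proof.* Condition on $\mathcal I$. By Slivnyak's theorem and independence on disjoint regions [13], the unobserved values of $d_i^2/l^2$ and $\hat d_j^2/l^2$ form independent Poisson processes. The first has rate $t$ on $(\max(1,t_\rho/t),\infty)$, and the second has rate $nt$ on $(t_\rho/t,\infty)$. The other factors of (1) are known and cancel in $\mu_2/\mu_1^2$.

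A Poisson process of intensity measure $\Lambda$ satisfies [13]
$$\mathbb E\prod_x(1-a(x))^b=\exp\int\big((1-a)^b-1\big)\,d\Lambda\tag{6}$$
for $0\le a\le1$ and $b>0$. Since $(1-a)^2-1+2a=a^2$, equation (5) follows. The bounds follow from $0<g\le1$. ∎

The function $\psi$ is strictly convex, vanishes at $0$ and $1$, and tends to infinity. Hence there is a unique $\kappa>1$ with $\psi(\kappa)=1$, and $\kappa<2$ exactly when $D>1$.

The constant $D$ increases continuously from $0$ to $\infty$ with $\theta$, so $D=1$ defines a critical threshold $\theta_c$. As $\theta\to\infty$, $\psi(b)\to\infty$ for every $b>1$, and therefore $\kappa\to1$.

**Theorem 2 (Pareto tail).** In the Poisson model, for every finite $\rho\ge h$,
$$\mathbb P(Y>y)=\Theta(y^{-\kappa}),\qquad y\ge1.$$
If $h=\rho=0$, then $\mathbb P(Y>y)=\mathbb P(Y>1)\,y^{-\kappa}$ for all $y\ge1$.

*Proof.* See Appendix A. ∎

## V. Performance Analysis

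### A. Error Floor in a Given Deployment

A *task* is a family $(F_k)$ satisfying the following assumptions.

**Assumption 1.** Each $F_k$ is bounded below, has an $L$-Lipschitz gradient, and satisfies $\|\nabla F_k\|\le A$ for some finite $A$.

**Assumption 2.** For all $w$, $\sum_kp_k\|\nabla F_k(w)-\nabla f(w)\|^2\le\sigma^2$.

Assumption 2 is the global divergence condition of [1]. Unless stated otherwise, $A$ may depend on the task.

**Definition 2.** Let $\bar w^i$ be the model after $i$ rounds. The *error floor* is
$$\mathcal E=\limsup_{\eta\to0}\ \limsup_{T\to\infty}\ \frac1T\sum_{i<T}\mathbb E\big[\|\nabla f(\bar w^i)\|^2\mid\Phi\big].$$
Our lower bounds also hold with $\liminf$ in both places.

**Theorem 3 (Exact floor).** Consider the general model of Section II-A, and fix $p$ and $L,\sigma,\delta>0$.

(a) Every task has $\mathcal E\le\min\{\sigma^2\chi^2,\ A^2\|\tilde p-p\|_1^2\}$.

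(b) There is a task on $\mathbb R^{N+1}$ with $|\mathcal E-\sigma^2\chi^2|\le\delta$.

(c) For every partition of the devices into groups $H_1,\dots,H_J$, there is a task on $\mathbb R^{J+1}$ with $A\le7\sigma$ and
$$\Big|\mathcal E-\sigma^2\Big(\sum_j|\tilde p(H_j)-p(H_j)|\Big)^2\Big|\le\delta.$$

In (b) and (c), the same task works for every deployment, all weights, all $E$ and $G$, and every initial model.

*Proof.* See Appendix B. ∎

When the weights invert the true probabilities, $\tilde p=p$ and the floor is zero. In that case, the terms of [1, Theorem 3] that do not vanish with $\eta$ do not reflect a real floor.

A least-squares example shows why data that ignore the geometry need not average the mismatch away. Take $p_k=1/N$ and
$$F_k(x,y)=\tfrac12(x-1)^2+\tfrac12(y_k-x)^2+\tfrac1{2N}\|y\|^2.$$
With $W_k=N\tilde p_k$, the minimizer of $\sum_k\tilde p_kF_k$ has $y_k=xW_k/(1+W_k)$ and $x\ge2/3$. The model thus records each weight. At that point
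$$\partial_xf=\frac x{2N}\sum_k\frac{(W_k-1)^2}{1+W_k},$$
so all the errors enter with the same sign. The tasks of Theorem 3 use this feedback with bounded gradients, and that of part (b) attains the best constant.

### B. Optimal Weights and Phase Transition

**Theorem 4 (Main result).** Consider the Poisson model and a geometric rule $c$. As $R\to\infty$, the worst-case floor over all tasks converges almost surely to $\sigma^2\beta(c)$, where
$$\beta(c)=\frac{\mathbb E[c^2\mu_2]}{\mathbb E[c\mu_1]^2}-1.$$
So does the floor of the task in Theorem 3(b) with $\delta=1/N$, which depends on the deployment only through $N$. Furthermore:

(a) Every geometric rule satisfies
$$\beta(c)\ge\beta(c^\star)=\frac1{\mathbb E[e^{-V}]}-1\in(0,\infty).$$

(b) The inverse-probability rule has $\beta(c^{\rm SG})=\mathbb E[e^V]-1$. This is infinite if and only if $D\ge1$.

(c) The unweighted rule has $\beta(1)<\infty$.

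*Proof.* We use the spatial ergodic theorem [14]. For a nonnegative, translation-covariant mark of the Poisson processes, the average over devices in the disk of radius $R$ converges almost surely to the mean for the typical device. Infinite means are covered by truncation. Hence
$$1+\chi^2=\frac{N^{-1}\sum_kc_k^2q_k^2}{\big(N^{-1}\sum_kc_kq_k\big)^2}\longrightarrow1+\beta(c),$$
and Theorem 3 gives the convergence of the floors.

By Cauchy–Schwarz,
$$\mathbb E[c\mu_1]^2\le\mathbb E[c^2\mu_2]\;\mathbb E[\mu_1^2/\mu_2],$$
with equality for $c^\star$. This is a geometric rule, since $\mathbb E[c^\star q]=\mathbb E[\mu_1^2/\mu_2]\in(0,1]$. Theorem 1 now gives (a) and the formula in (b).

For large $t$, we have $V=Dt+O(1)$, while the density of $t$ is proportional to $e^{-t}$. Thus $\mathbb E[e^V]<\infty$ exactly when $D<1$. Finally, $q\le1$ gives $\beta(1)\le1/\mathbb E[q]-1$. ∎

The optimal rule is the inverse-probability rule multiplied by $e^{-V}$. It discounts the links whose success probability is hard to predict. For $h=\rho=0$, we have $V=Dt$, and so
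$$\beta(c^\star)=D,\qquad\beta(c^{\rm SG})=\begin{cases}D/(1-D),&D<1,\\ \infty,&D\ge1.\end{cases}\tag{7}$$

**Corollary 1 (Altitude and side information).** In the Poisson model, let $\nu=M_b^{-2}+nM_u^{-2}$ and $D_1=\nu\int_1^\infty g^2$. For $\rho=h$,
$$\beta(c^\star)\ge(1+D_1)\,e^{D_1\pi\lambda_uh^2}-1.$$
For fixed $h$ and $\rho\to\infty$,
$$\beta(c^\star)\sim\frac{\nu\theta^2\,\mathbb E[t^\alpha]}{\alpha-1}\,(\pi\lambda_u\rho^2)^{1-\alpha}.$$

*Proof.* If $\rho=h$, then $t_\rho\le t$, so $V\ge D_1t$. This gives the first claim.

For the second, $g(x)^2\le\theta^2x^{-\alpha}$, with asymptotic equality as $x\to\infty$. Hence $t_\rho^{\alpha-1}(1-e^{-V})$ is bounded by $\nu\theta^2t^\alpha/(\alpha-1)$ and converges to it. Apply dominated convergence. ∎

To reach a small floor $\delta\sigma^2$, the radius $\rho$ must therefore cover on average $\Theta(\delta^{-1/(\alpha-1)})$ neighbors of each link.

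**Corollary 2 (Nakagami fading).** In the Poisson model with $\rho=h$, replace Rayleigh fading by Nakagami-$m$ fading with integer $m\ge1$. Define $D$ by (4) with $g(x)=1-(1+\theta x^{-\alpha/2})^{-m}$. Then $c^\star$ remains optimal and $0<\beta(c^\star)<\infty$. The constant $\beta(c^{\rm SG})$ is finite for $D<1$ and infinite for $D>1$.

*Proof.* See Appendix C. ∎

### C. Uniformly Bounded Gradients

An infinite limit in Theorem 4 requires $A$ to grow with $N$. We now keep $A\le7\sigma$. Divide the learners into groups of $r$ consecutive labels, the last group possibly smaller. Let $\mathcal T_r$ be the resulting task of Theorem 3(c) with $\delta=1/N$. It has asymptotically $r$ devices per model parameter.

**Theorem 5.** In the Poisson model, fix $r$ and a geometric rule $c$. As $R\to\infty$, the floor of $\mathcal T_r$ converges in probability to $\sigma^2e_r(c)$, where
$$e_r(c)=\Big(\mathbb E\Big|\frac1r\sum_{i=1}^rW_i-1\Big|\Big)^2$$
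and the $W_i$ are independent copies of $W=cq/\mathbb E[cq]$. Furthermore:

(a) $e_1(c)\ge\frac14(\mathbb E|Y-1|)^2>0$, and $e_r(c)\ge e_1(c)/(8r)$.

(b) As $r\to\infty$, $r\,e_r(c)\to\frac2\pi\beta(c)$.

(c) If $D>1$, then $e_r(c^{\rm SG})=\Theta(r^{-2+2/\kappa})$.

*Proof.* See Appendix D. ∎

The same constant $\beta$ thus governs these tasks, and $c^\star$ is optimal for them as $r\to\infty$. Above $\theta_c$, inverse-probability weighting loses a factor of order $r^{2/\kappa-1}$. This exponent tends to one as $\theta\to\infty$.

## VI. Numerical Results

The values below are evaluations of the formulas, not simulations. Take $\alpha=4$, $h=\rho=0$, no noise, $M_b=1$ and $n=M_u=5$. Then $\mu_1=e^{-Kt}$ with $K=\sqrt\theta\,(\arctan\sqrt\theta+\pi/2)$, and
$$D=\frac12\Big(\sqrt\theta\arctan\sqrt\theta-\frac\theta{1+\theta}\Big)+\frac{\pi\sqrt\theta}{20},\qquad\beta(1)=\frac{K^2+D}{1+2K-D}.$$

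**Table I.** Limiting worst-case floor divided by $\sigma^2$.

| $\theta$ | Unweighted | Inverse probability | Optimal |
|---|---|---|---|
| 1/3 (−4.8 dB) | 0.48 | 0.13 | 0.12 |
| 1 (0 dB) | 1.08 | 0.43 | 0.30 |
| 3 (4.8 dB) | 2.31 | 4.10 | 0.80 |
| 4 (6.0 dB) | 2.78 | ∞ | 1.02 |

Inverse-probability weighting is nearly optimal at low thresholds. It becomes worse than no weighting before $\theta_c$ is reached.

With $\alpha=4$ and the values $M_b=5$, $M_u=15$, $n=5$ and $\theta=-5$ dB from [1], $D\approx0.011$. Fixed interferers then matter little. Fixed LoS states, however, obstruct every algorithm at the parameters of [1].

**Lemma 1.** Take the finite network of [1] with the parameters of its Table I and fixed LoS states. Let $B\in(0,1)$ be the data weight of the clusters whose backhaul is non-LoS. Consider any algorithm in which information leaves a cluster only through decoded backhaul packets, with one attempt per round. For some one-dimensional task, which may depend on the deployment, the BS output $\hat w$ after $T$ rounds satisfies
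$$\mathbb E|f'(\hat w)|^2\ge(1-10^{-7}N_uT)\,\frac{\sigma^2B}{1-B},$$
where $N_u$ is the number of UAVs.

*Proof.* Non-LoS links have Rayleigh fading, exponent $3.5$, and length at least $120$ m. Even without interference, one succeeds with probability at most
$$\exp(-\theta n_0^2\,120^{3.5}/P_u)<e^{-16.5}<10^{-7}.$$

Let $a=\sigma/\sqrt{B(1-B)}$ and $H(w)=2a\sqrt{(2a/L)^2+w^2}$. Give the LoS clusters the loss $H$ and the other clusters the loss $H(w)\pm aw$. Both signs define tasks, with $f'_\pm=H'\pm aB$.

With probability at least $1-10^{-7}N_uT$, no blocked cluster is heard, and the output is the same for both signs. On that event, the average of $|f'_+(\hat w)|^2$ and $|f'_-(\hat w)|^2$ is at least $a^2B^2$. One of the two tasks therefore satisfies the bound. ∎

Blockage is common at these parameters. A UAV lies at least $300$ m horizontally from the BS with probability $0.64$, and its LoS probability is then below $0.43$. Each backhaul link is thus non-LoS with probability above $1/3$.

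## VII. Conclusion

In a static Poisson network with Rayleigh fading, weights computed from local geometry cannot remove the bias of HFL. We found their smallest worst-case floor and the rule $\mu_1/\mu_2$ that attains it. We also located the threshold at which the worst-case floor of inverse-probability weighting diverges.

These are long-run statements, and the hard tasks have dimension growing with $N$. The Poisson lower bounds do not cover weights that use observed link outcomes, which are a natural way to go below this floor.

## Appendix

### A. Proof of Theorem 2

We represent $\log Y$ through a Lévy process and apply the standard first-passage argument [12].

Take independent Poisson processes of points $(\tau,x)$, of rate $1$ on $(0,\infty)\times(1,\infty)$ and of rate $n$ on $(0,\infty)^2$. Put $K=M_b^{-1}\int_1^\infty g+nM_u^{-1}\int_0^\infty g$, which is finite because $\alpha>2$. Define
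$$X_\tau=K\tau+\sum_{\tau_i\le\tau}\log\Big(1-\frac{g(x_i)}{M_b}\Big)+\sum_{\hat\tau_j\le\tau}\log\Big(1-\frac{g(\hat x_j)}{M_u}\Big).$$
This is a Lévy process with no upward jumps, and $X_\tau\le K\tau$. By (6), $\mathbb Ee^{bX_\tau}=e^{\tau\psi(b)}$. Hence $e^{\kappa X_\tau-\tau}$ is a martingale of mean one.

For $z\ge0$, let $T_z$ be the first time that $X$ reaches $z$. The martingale stopped at $T_z$ is bounded by $e^{\kappa z}$, and it tends to zero on $\{T_z=\infty\}$. Optional stopping gives $\mathbb Ee^{-T_z}=e^{-\kappa z}$.

Let $\xi$ be an independent exponential variable of mean one, so that $\mathbb P(T_z<\xi)=e^{-\kappa z}$. The strong Markov property and memorylessness give
$$\mathbb P(X_\xi>z)=e^{-\kappa z}\,\mathbb P(X_\xi>0).\tag{8}$$
The last factor is positive, since $e^{X_\xi}$ is nonconstant with mean one. If $h=\rho=0$, then $Y$ has the law of $e^{X_\xi}$, which proves the exact formula.

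Now let $\rho>0$. On $\{t<t_\rho\}$, we have $Y\le e^{Kt_\rho}$. It therefore suffices to condition on $\{t\ge t_\rho\}$, which has positive probability. Then $t$ has the law of $t_\rho+\xi$.

Add independent fictitious device points of rate $nt$ on $(0,t_\rho/t)$. Let $Y'$ be the product of their factors in (1), divided by its mean given $t$. Then $YY'$ has the law of $\exp(X_{t_\rho+\xi})$.

We always have $Y'\le e^{nt_\rho}$. Also, $Y'\ge1$ when no point is added, an event of probability $e^{-nt_\rho}$ that is independent of $(t,Y)$. Under the conditioning, therefore,
$$e^{-nt_\rho}\,\mathbb P(Y>y)\le\mathbb P(YY'>y)\le\mathbb P(Y>ye^{-nt_\rho}).$$
Finally, independent increments give
$$\mathbb P(X_{t_\rho}\ge0)\,\mathbb P(X_\xi>z)\le\mathbb P(X_{t_\rho+\xi}>z)\le\mathbb P(X_\xi>z-Kt_\rho).$$
The first factor is positive because $\mathbb Ee^{X_{t_\rho}}=1$. Combining these bounds with (8) completes the proof. ∎

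### B. Proof of Theorem 3

*1) The surrogate objective.* Let $\tilde f=\sum_k\tilde p_kF_k$, and condition on $\Phi$. Implied constants in this step may depend on everything except $\eta$ and the round.

Because the gradients are bounded, all models within a round stay within $O(\eta)$ of its starting point $\bar w^i$. By smoothness, each difference in (2) equals $-\eta E\nabla F_k(\bar w^i)+O(\eta^2)$. Substituting into (3) and using the independence of the slots gives
$$\mathbb E[\bar w^{i+1}-\bar w^i\mid\bar w^i]=-\eta G\omega\nabla\tilde f(\bar w^i)+O(\eta^2),\qquad\|\bar w^{i+1}-\bar w^i\|=O(\eta).$$
Hence
$$\mathbb E\tilde f(\bar w^{i+1})\le\mathbb E\tilde f(\bar w^i)-\eta G\omega\,\mathbb E\|\nabla\tilde f(\bar w^i)\|^2+O(\eta^2).$$
Since $\tilde f$ is bounded below, summing over rounds yields
$$\limsup_{T\to\infty}\frac1T\sum_{i<T}\mathbb E\|\nabla\tilde f(\bar w^i)\|^2=O(\eta).\tag{9}$$

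Moreover,
$$\nabla\tilde f-\nabla f=\sum_k(\tilde p_k-p_k)\nabla F_k=\sum_k(\tilde p_k-p_k)(\nabla F_k-\nabla f).$$
The first sum has norm at most $A\|\tilde p-p\|_1$. By Cauchy–Schwarz, the second has norm at most $\sigma\chi$. Together with (9) and Minkowski's inequality, this proves (a).

*2) The construction.* Write $\langle y\rangle=\sqrt{1+\|y\|^2}$ and $\varphi(y)=y/\langle y\rangle$. Fix a smooth $s:\mathbb R\to[1,5]$ such that $s'$ has compact support, $|s'|\le1$, and $s'=1$ on $[-1,1]$.

Let vectors $a_{kj}\in\mathbb R^{d_j}$, $1\le j\le J$, satisfy $\sum_kp_ka_{kj}=0$. Choose $Z>0$ with $\sum_j\|a_{kj}\|\le Z$ for all $k$. The model is $w=(w_0,w_1,\dots,w_J)$, with $w_0\in\mathbb R$ and $w_j\in\mathbb R^{d_j}$. For $S\ge1$ and $\varepsilon>0$, put $y_j=w_j/S$ and
$$F_k(w)=2Z\langle w_0\rangle+\varepsilon\sum_j\langle y_j\rangle-s(w_0)\,\zeta_k,\qquad\zeta_k=\sum_ja_{kj}\cdot\varphi(y_j).$$
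These functions are bounded below and have bounded first and second derivatives. Their $p$-average $f$ consists of the first two terms.

The Jacobian of $\varphi$ is $(I-\varphi\varphi^{\mathsf T})/\langle y\rangle$, which has norm at most $1/\langle y\rangle$. Consequently,
$$\sum_kp_k\|\nabla F_k-\nabla f\|^2\le\sum_kp_k\zeta_k^2+\frac{25Z^2}{S^2},\qquad\|\nabla F_k\|\le3Z+\frac{\varepsilon J+5Z}S.\tag{10}$$

*3) Stationary points of $\tilde f$.* Put $\bar a_j=\sum_k\tilde p_ka_{kj}$ and $U=\sum_j\|\bar a_j\|\le Z$. Stationarity in $w_0$ reads
$$2Z\varphi(w_0)=s'(w_0)\sum_j\bar a_j\cdot\varphi(y_j).$$
The right side is at most $Z$ in absolute value. Hence $|w_0|<1$, so $s'(w_0)=1$ and
$$\partial_{w_0}f=\sum_j\bar a_j\cdot\varphi(y_j).$$

The Jacobian of $\varphi$ is invertible and maps $y$ to $y/\langle y\rangle^3$. Stationarity in $w_j$ therefore gives
$$s(w_0)\,\bar a_j=\varepsilon\langle y_j\rangle^2y_j.$$
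Thus $y_j$ is a nonnegative multiple of $\bar a_j$, and $\|y_j\|^3\le s(w_0)Z/\varepsilon$. Using $1-\|\varphi\|\le1-\|\varphi\|^2$, we obtain
$$0\le\|\bar a_j\|-\bar a_j\cdot\varphi(y_j)\le\frac{\|\bar a_j\|}{\langle y_j\rangle^2}=\frac{\varepsilon\|y_j\|}{s(w_0)}\le\varepsilon^{2/3}Z^{1/3}.$$
Also, $\|\nabla_{w_j}f\|\le\varepsilon$. At every stationary point of $\tilde f$, and for every $\tilde p$, it follows that
$$\big|\,\|\nabla f\|-U\big|\le J\big(\varepsilon^{2/3}Z^{1/3}+\varepsilon\big).\tag{11}$$

*4) Choice of parameters.* Let $0<\sigma'<\sigma$. For (b), take $J=1$, $d_1=N$ and
$$a_{k1}=\sigma'\big(\mathbf e_k/\sqrt{p_k}-(\sqrt{p_1},\dots,\sqrt{p_N})\big),$$
where $\mathbf e_k$ is the $k$th unit vector. Then $U=\sigma'\chi$. The numbers $\zeta_k$ are the $p$-centered values of $\sigma'\varphi(y_1)_k/\sqrt{p_k}$, so $\sum_kp_k\zeta_k^2\le\sigma'^2$.

For (c), take $d_j=1$, $Z=2\sigma$ and
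$$a_{kj}=\sigma'\big(\mathbf 1\{k\in H_j\}-p(H_j)\big).$$
Then $U=\sigma'\sum_j|\tilde p(H_j)-p(H_j)|$. The $\zeta_k$ are the $p$-centered values of numbers in $[-\sigma',\sigma']$, so again $\sum_kp_k\zeta_k^2\le\sigma'^2$.

In both cases, the target value $(\sigma U/\sigma')^2$ is bounded uniformly in $\tilde p$. Choose $\sigma'$ close to $\sigma$, and then $\varepsilon$ small. By (11), $\|\nabla f\|^2$ is then within $\delta/2$ of the target at all stationary points of $\tilde f$.

Next, choose $S$ so large that (10) gives Assumption 2 and, in case (c), $A\le7\sigma$. Finally, replace $F_k$ by $\tau F_k(\cdot/\tau)$ with $\tau$ large. This preserves all gradient values and gives $L$-smoothness. None of these choices depends on $\tilde p$.

*5) The floor.* Let $\mathcal O$ be the open set on which $\|\nabla f\|^2$ differs from the target by less than $\delta$. It contains all stationary points of $\tilde f$.

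In the coordinates before the last rescaling, $|\partial_{w_0}\tilde f|\ge(\sqrt2-1)Z$ whenever $|w_0|\ge1$. Moreover, $\|\nabla_{w_j}\tilde f\|\to\varepsilon/S$ as $\|w_j\|\to\infty$, uniformly in the other variables. By compactness, $\|\nabla\tilde f\|$ is therefore bounded away from zero outside $\mathcal O$.

By (9) and Markov's inequality, the long-run expected fraction of rounds spent outside $\mathcal O$ is $O(\eta)$. Since $\nabla f$ is bounded, (b) and (c) follow, for both the upper and the lower limits. ∎

### C. Proof of Corollary 2

Consider one hop with interference $I$ and transmit power $P$, and put $\Xi=m\theta l^\alpha(I+n_0^2)/P$. Given $\Xi$, the hop succeeds with probability $e^{-\Xi}\sum_{j<m}\Xi^j/j!$. For any $\epsilon\in(0,1)$, this lies between $e^{-\Xi}$ and $\epsilon^{1-m}e^{-(1-\epsilon)\Xi}$.

Let $\hat q$ be the product of $\mathbb E[e^{-\Xi}\mid\Phi]$ over the two hops. It is given by (1), with the new $g$ and with the noise exponent multiplied by $m$. Put $\hat\mu_b=\mathbb E[\hat q^b\mid\mathcal I]$. Two applications of Jensen's inequality give, for $b=1,2$,
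$$\hat\mu_b\le\mu_b\le\epsilon^{2b(1-m)}\hat\mu_b^{1-\epsilon}.$$

Choose $\epsilon=1/(2+\log(1/\hat\mu_b))$, so that $\hat\mu_b^{-\epsilon}\le e$. By (1) and (6), $\log(1/\hat\mu_b)=O((1+t)^{\alpha/2})$. Hence $\mu_b/\hat\mu_b$ lies between $1$ and a polynomial in $t$. The proof of Theorem 1 applies to $\hat q$, and so
$$\mu_2/\mu_1^2=\exp\big(Dt+O(\log(2+t))\big).$$

The ergodic and Cauchy–Schwarz steps of Theorem 4 do not depend on the fading law. They show that $c^\star$ is optimal, and that
$$\beta(c^\star)=\frac1{\mathbb E[\mu_1^2/\mu_2]}-1,\qquad\beta(c^{\rm SG})=\mathbb E[\mu_2/\mu_1^2]-1.$$
The ratio $\mu_1^2/\mu_2$ lies in $(0,1]$ and is below one for large $t$, so $0<\beta(c^\star)<\infty$. The claim on $\beta(c^{\rm SG})$ follows from the exponential law of $t-t_h$. ∎

### D. Proof of Theorem 5

*1) The limit.* Put $W_k=c_kq_k/\mathbb E[cq]$ for each learner. By the ergodic theorem, almost surely the empirical law of the $W_k$ converges weakly to that of $W$, and their mean $\bar W$ tends to one. Since
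$$\sum_k|\tilde p_k-W_k/N|=|\bar W-1|,$$
Theorem 3(c) reduces the problem to the limit of
$$\frac1N\sum_j\Big|\sum_{k\in H_j}(W_k-1)\Big|.\tag{12}$$

Truncating the $W_k$ at level $\ell$ changes (12) by at most $N^{-1}\sum_k(W_k-\ell)_+$, which tends to $\mathbb E(W-\ell)_+$. After truncation, (12) is, up to $o(1)$, the average over full groups of a bounded continuous function of $r$ values.

The labels are uniformly random. Given the unlabeled deployment, any two full groups therefore form a sample of size $2r$ without replacement. Its law converges to that of $2r$ independent copies of $W$. Hence the conditional mean of the average converges to its value for independent copies, and its conditional variance tends to zero. Letting $\ell\to\infty$ shows that (12) converges in probability to $\sqrt{e_r(c)}$.

*2) The estimates.* Now let the $W_i$ be independent copies of $W$. Put $\xi_i=W_i-1$ and $\Sigma_r=(\sum_{i\le r}\xi_i^2)^{1/2}$. For independent random signs $\epsilon_i$, Khinchin's inequality [15] states that
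$$\|z\|_2/\sqrt2\le\mathbb E\Big|\sum_i\epsilon_iz_i\Big|\le\|z\|_2.$$
Symmetrizing a sum of independent centered variables changes its first absolute moment by at most a factor of two. Hence
$$\frac{\mathbb E\Sigma_r}{2\sqrt2}\le r\sqrt{e_r(c)}\le2\,\mathbb E\Sigma_r.\tag{13}$$

For (a), write $W=aY$ with $a=\mathbb E[W\mid\mathcal I]$. Then $|Y-1|\le|W-1|+|a-1|Y$. By Jensen's inequality,
$$\mathbb E[|a-1|Y]=\mathbb E|a-1|\le\mathbb E|W-1|.$$
Thus $\mathbb E|Y-1|\le2\sqrt{e_1(c)}$, and the left side is positive because $V>0$. The bound on $e_r(c)$ follows from (13) and $\Sigma_r\ge r^{-1/2}\sum_i|\xi_i|$.

For (b), note that $\operatorname{Var}W=\beta(c)$. If this is finite, the claim follows from the central limit theorem and uniform integrability. If it is infinite, then $\Sigma_r/\sqrt r\to\infty$ almost surely, and Fatou's lemma with (13) gives $re_r(c)\to\infty$.

For (c), we have $W=Y$ and $1<\kappa<2$. Put $z=r^{1/\kappa}$. By Theorem 2, $\mathbb P(\max_{i\le r}\xi_i>z)$ is bounded away from zero, so $\mathbb E\Sigma_r=\Omega(z)$. The same tail estimate gives
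$$\mathbb E\Sigma_r\le\big(r\,\mathbb E[\xi_1^2;|\xi_1|\le z]\big)^{1/2}+r\,\mathbb E[|\xi_1|;|\xi_1|>z]=O\big(\sqrt{rz^{2-\kappa}}+rz^{1-\kappa}\big)=O(z).$$
By (13), $e_r(c^{\rm SG})=\Theta(z^2/r^2)=\Theta(r^{-2+2/\kappa})$. ∎
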